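# The Cost of V-Structures in Probabilistic Classifiers of Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Roth explain the success of naive Bayes by counting: almost all large data sets that yield a given model are close to it in Kullback-Leibler distance. We determine how far this argument extends to Bayesian networks of bounded in-degree.

Suppose that a network has $d$ binary attributes, at most $m$ of which are heads of v-structures, where $1\le m\le d/16$. Its tables may contain zeros, and the sample size tends to infinity. We show that the largest possible distance from a typical data set to the model is $\Theta(m\log(d/m))$ for in-degree two, and $\Theta(\sqrt{md})$ for every fixed larger in-degree. A single v-structure can therefore cost order $\sqrt d$. With in-degree three and two v-structures, a classifier can be nearly perfect under its own model and yet misclassify nearly every example in almost all data sets that yield it. The proofs determine the worst-case cost of removing one edge from a Markov random field on a cycle. As a function of the length, it is bounded for two states, logarithmic for three or four, and of square-root order for every fixed larger number.

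## 1 Introduction

A Bayesian network classifier fits to each class a distribution

$$Q(x)=\prod_{u=1}^d\theta_u(x_u\mid x_{pa(u)})$$

and predicts the class under which an example is more likely. The data need not satisfy the independence assumptions of the network. Garg and Roth [7] measure the resulting *penalty* by the Kullback-Leibler distance from the distribution of the data to the model. For naive Bayes, they show that the penalty is small on almost all large data sets that yield the model. Their framework includes general networks, and they use the penalty to discuss tree augmented classifiers [6], but their counting theorem concerns product distributions.

Some qualitative facts about the general case are known. Almost all data sets that satisfy given linear constraints resemble the distribution of maximum entropy under those constraints [9]. For the tables of a directed tree, that distribution is the model itself [12], and the same holds for decomposable models [11]. Pearl [13] and Hunter [8] observed that this can fail at a v-structure, where a node has two nonadjacent parents.

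We know of no earlier determination of how large the failure can be. One might expect a constant per v-structure, since removing an arc from a network costs only a conditional mutual information [15]. Choi, Chan and Darwiche [2] bound the cost of removing arcs after conditioning on evidence, but their bound contains a parameter-dependent term that they show can be unbounded.

This paper finds the worst-case order of the penalty in two settings. In the first, the data sets must yield the tables of a network with at most $m$ heads of v-structures. In the second, they must have prescribed marginals on the edges of a tree and on at most $m$ further pairs, and the model uses only the tree. For $1\le m\le d/16$ the answers are as follows.

| Model | Largest typical penalty |
|---|---|
| Binary network, in-degree 2 | $\Theta(m\log(d/m))$ |
| Binary network, fixed in-degree $k\ge3$ | $\Theta(\sqrt{md})$ |
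| Tree, 2 values per attribute | $\Theta(m)$ |
| Tree, 3 or 4 values | $\Theta(m\log(d/m))$ |
| Tree, fixed $q\ge5$ values | $\Theta(\sqrt{md})$ |

We then show that the square-root penalty has consequences for classification. For fixed in-degree at least three, it determines how small a model's own error must be before counting guarantees a small training error. The answer is tight up to a factor $\sqrt{\log d}$ in the exponent.

Throughout, we count data sets, and the sample size tends to infinity with the model fixed. The lower bounds use specially constructed tables that contain zeros. They limit what a general counting theorem can say, and we do not suggest that they describe networks met in applications.

## 2 Preliminaries

Logarithms are natural. We write $H$ for entropy, $H_b$ for binary entropy, $I$ for mutual information and $D$ for Kullback-Leibler distance. Constants denoted by $C$ depend only on the alphabet size and the in-degree. A *data set* is a sequence of $n$ elements of a finite set $\mathcal X$, and its *type* is its empirical distribution.

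**Definition 1.** A *network* is a directed acyclic graph with rational tables $\theta_u$. The parents of $u$ are $pa(u)$, and its *family* is $fa(u)=pa(u)\cup\{u\}$. A *v-node* is a node with two nonadjacent parents. Let $\mathcal F$ be the polytope of distributions $P$ such that

$$P(x_{fa(u)})=\theta_u(x_u\mid x_{pa(u)})\,P(x_{pa(u)})\qquad\text{for all }u,x.$$

A data set *yields* the network if its type is in $\mathcal F$, that is, if the tables are a maximum likelihood estimate for it.

Expanding $\log Q$ shows that, for $X\sim P\in\mathcal F$,

$$D(P\|Q)=\sum_uH(X_u\mid X_{pa(u)})-H(P).\tag{1}$$

The following form of the counting argument is standard [5, 9].

**Lemma 1.** *Let $\mathcal F$ be a nonempty rational polytope of distributions, and let $P^*$ be its element of maximum entropy. Let $n\to\infty$ through the multiples of a common denominator of its vertices. Among the data sets with type in $\mathcal F$, the fraction with type outside any fixed neighborhood of $P^*$ decays exponentially.*

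*Proof:* The number of data sets of type $P$ lies between $(n+1)^{-|\mathcal X|}e^{nH(P)}$ and $e^{nH(P)}$ [5]. Convex combinations of the vertices give types tending to $P^*$. By strict concavity, the entropy outside the neighborhood is smaller than $H(P^*)$ by a fixed amount. ■

The right side of (1) is continuous in $P$. Almost all data sets therefore have penalty close to $D(P^*\|Q)$, which we call the *typical penalty*.

Our bounds are expressed through the concave nondecreasing functions

$$g_2(x)=1,\qquad g_3(x)=g_4(x)=\log(1+x),\qquad g_q(x)=\sqrt x\quad(q\ge5).$$

## 3 Cycles and Entropy

Among sequences with given consecutive pair marginals, the Markov chain has the largest entropy. We first ask how much entropy is lost when the joint distribution of the two ends is also prescribed.

**Theorem 1.** *Let $L\ge1$, and let each of $X_0,\dots,X_L$ take at most $q$ values. There is a sequence $X'$ with the same marginals on all consecutive pairs and on the pair $(0,L)$ such that*

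$$H(X')\ge H(X_0)+\sum_{t=0}^{L-1}H(X_{t+1}\mid X_t)-C\,g_q(L).$$

Section 4 shows that the order is best possible for every $q$. The proof takes four lemmas, for which we now set up the notation.

The case $L=1$ is trivial, so let $L\ge2$. By mixing with the uniform distribution and taking a limit point, we may assume that the distribution of $X$ is positive. Replace it by the distribution of maximum entropy with the prescribed marginals. This distribution is also positive, so by Lagrange multipliers it has the form

$$P(x)=\phi(x_0,x_L)\prod_{t=0}^{L-1}\psi_t(x_t,x_{t+1}).\tag{2}$$

Thus it is a Markov random field on a cycle, also called a reciprocal chain [1]. Given $X_0$ it is a Markov chain, so the entropy loss to be bounded is

$$J=\sum_{t=1}^{L-1}I(X_0;X_{t+1}\mid X_t).$$

A *site* is a pair $v=(t,x)$ consisting of a time $t(v)=t\ge1$ and a value. Put $h^a_L(x)=\phi(a,x)$ and $h^a_t(x)=\sum_y\psi_t(x,y)h^a_{t+1}(y)$. Given $X_0=a$, the transition probabilities at a site with $t<L$ are

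$$K^a_v(y)=\psi_t(x,y)\,h^a_{t+1}(y)/h^a_t(x).$$

Fix two values $a\ne b$. Let $\mathsf A$ and $\mathsf B$ be the distributions of the path $(X_1,\dots,X_L)$ given $X_0=a$ and $X_0=b$. Let $\alpha_v$ and $\beta_v$ be their probabilities of visiting $v$. Let $\tau_v$ be the total variation distance between $K^a_v$ and $K^b_v$, and define

$$j_v=\min_\nu\big[\alpha_vD(K^a_v\|\nu)+\beta_vD(K^b_v\|\nu)\big],\qquad J_{ab}=\sum_{v:\,t(v)<L}j_v.$$

Finally, put $r(t,x)=h^b_t(x)/h^a_t(x)$. Then

$$K^b_v(y)=K^a_v(y)\,r(t+1,y)/r(v).\tag{3}$$

Hence $r$ is a martingale along the path under $\mathsf A$, and $1/r$ is a martingale under $\mathsf B$.

**Lemma 2.** *We have $J\le\sum_{a<b}J_{ab}$ and $j_v\le2\tau_v\sqrt{\alpha_v\beta_v}$.*

*Proof:* For a positive vector $w$ with sum $|w|$, let $\mathcal H(w)=\sum_aw_a\log(|w|/w_a)$. Its second derivative in the direction $(w_af_a)_a$ is

$$-\frac1{|w|}\sum_{a<b}w_aw_b(f_a-f_b)^2.$$

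Since $w_a+w_b\le|w|$, the function $\sum_{a<b}\mathcal H(w_a,w_b)-\mathcal H(w)$ is concave. It is homogeneous of degree one, and hence superadditive.

At $v=(t,x)$, take $w_a=P(X_0=a,X_t=x)$ and $w^y_a=w_aK^a_v(y)$. The contribution of $v$ to $J$ is $\mathcal H(w)-\sum_y\mathcal H(w^y)$. By superadditivity, this is at most the sum of the corresponding expressions for pairs. The expression for the pair $a,b$ equals

$$\min_\nu\big[w_aD(K^a_v\|\nu)+w_bD(K^b_v\|\nu)\big].$$

It is at most $j_v$, because $w_a\le\alpha_v$ and $w_b\le\beta_v$.

For the second claim, $j_v/(\alpha_v+\beta_v)$ is the mutual information of the channel $(K^a_v,K^b_v)$ with input probability $p=\alpha_v/(\alpha_v+\beta_v)$. The two rows have a common part of mass $1-\tau_v$. By convexity in the channel, the information is at most $\tau_vH_b(p)$. Finally, Jensen's inequality gives

$$H_b(p)\le2\log(\sqrt p+\sqrt{1-p})\le2\sqrt{p(1-p)}.\qquad■$$

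The next lemma uses the path switching idea of Karlin and McGregor [10]. Counting meetings of paths and applying Cauchy-Schwarz is also the method of Coppersmith and Elkin [4] for systems of shortest paths.

**Lemma 3.** *For every $q$, $J_{ab}\le2\sqrt{qL}$.*

*Proof:* Draw independent paths $Y\sim\mathsf A$ and $Z\sim\mathsf B$. Let $E_v$ be the event that both visit $v=(t,x)$. Choose a set $S$ with $K^a_v(S)-K^b_v(S)=\tau_v$. Then

$$\alpha_v\beta_v\tau_v=\mathbb E\big[1_{E_v}\big(1_S(Y_{t+1})-1_S(Z_{t+1})\big)\big].$$

If the paths meet again after time $t$, exchange their segments between $v$ and their next meeting. By (2), this involution preserves probability. It changes the sign of the integrand, so these pairs contribute zero.

It follows that $\alpha_v\beta_v\tau_v$ is at most the probability that $v$ is the last meeting. Therefore $\sum_v\alpha_v\beta_v\tau_v\le1$. There are at most $qL$ sites and $\tau_v\le1$, so Lemma 2 and Cauchy-Schwarz finish the proof. ■

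For small alphabets we use the fact that the martingale $r$ has few values at each time. Such martingales are also central to Sonin's work on nonhomogeneous Markov chains [14].

**Lemma 4.** *If $q=2$, then $J_{ab}\le8$.*

*Proof:* Let $u_t$ be the smaller value of $r$ at time $t$, attained at the site $v$. The martingale property gives $u_{t+1}\le u_t$, and (3) gives $\tau_v\le1-u_{t+1}/u_t$. Since $1/r$ is a martingale under $\mathsf B$, we also have $\beta_v\le u_t/u_1$. By Lemma 2, these sites contribute at most

$$2\sum_t\frac{u_t-u_{t+1}}{\sqrt{u_1u_t}}\le4\sum_t\frac{\sqrt{u_t}-\sqrt{u_{t+1}}}{\sqrt{u_1}}\le4.$$

Exchanging $a$ and $b$ gives the same bound for the other sites. ■

**Lemma 5.** *If $q\le4$, then $J_{ab}\le C\log L$.*

*Proof:* Call $\rho=\log r$ the *height* of a site, and let $\Lambda=5\log L$. A path is *falling* if its height never rises by $\Lambda$ or more from one time to any later time. It is *rising* if its height never drops by that much. By Markov's inequality and a union bound,

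$$\mathsf A(\text{not falling})\le L^{-3},\qquad\mathsf B(\text{not rising})\le L^{-3}.\tag{4}$$

Call a site with $t<L$ *shared* if $\alpha_v,\beta_v\ge L^{-2}$. By Lemma 2, the other sites contribute at most $8$. By (4), every shared site lies on a falling path and on a rising path. Divide the heights into *bands* $[2i\Lambda,2(i+1)\Lambda)$, $i\in\mathbb Z$.

*Step 1: the cost of one band.* We claim that any set $U$ of shared sites in one band satisfies

$$\sum_{v\in U}j_v\le12\log L\cdot\mathsf A(\text{the path visits }U)+|U|/L.\tag{5}$$

By symmetry, the same then holds with $\mathsf B$.

Suppose that the band is $r_0\le r<r_0L^{10}$, and put $c=r_0/L$. In the definition of $j_v$, use

$$\nu(y)=K^a_v(y)\,\frac{r(t+1,y)+c}{r(v)+c}.$$

By (3), $D(K^b_v\|\nu)\le\log(1+c/r(v))\le1/L$. The other term, $D(K^a_v\|\nu)$, is the expected decrease of $\log(r+c)$ in one step from $v$ under $\mathsf A$. This process is a supermartingale bounded below by $\log c$. Its expected total decrease from the first visit to $U$ onward is therefore at most $\log(1+L^{11})\le12\log L$. This proves (5).

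*Step 2: dividing the sites.* We treat even and odd bands separately. Let $V$ be the set of shared sites in bands of one parity. Sites of $V$ in different bands differ in height by more than $2\Lambda$.

We will partition $V$ into $U_A$ and $U_B$ so that a falling path visits $U_A$ in at most five bands, and a rising path visits $U_B$ in at most three. Summing (5) over the bands and using (4) then proves the lemma.

For sites of $V$ in different bands, write $u\searrow w$ if some falling path visits $u$ and later $w$. In that case $\rho(w)<\rho(u)-2\Lambda$, and between the two visits the path has height in $(\rho(w)-\Lambda,\rho(u)+\Lambda)$. Define $u\nearrow w$ in the same way using rising paths.

Put the sites of the lowest and highest occupied bands in $U_A$, and let $V_0$ be the rest of $V$. Define three further sets.

- $V_1$ consists of the sites of $V_0$ that have both a $\searrow$-predecessor and a $\nearrow$-predecessor in $V_0$.
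- For $i=1,2$, the set $V_{i+1}$ consists of the sites of $V_i$ that have both a $\searrow$-successor and a $\nearrow$-successor in $V_i$.

At each stage, put a discarded site in $U_A$ if it lacks the required $\searrow$-neighbor, and in $U_B$ otherwise. A falling path visits the sites added to $U_A$ at any one stage in at most one band. The same holds for rising paths and $U_B$. It remains to show that $V_3$ is empty.

*Step 3: a remaining site would require five values.* If $v\in V_3$, there are sites of $V_0$ with

$$v\searrow v_1\searrow v_2,\quad v_3\nearrow v_2,\qquad v\nearrow w_1\nearrow w_2,\quad w_3\searrow w_2.$$

The heights of $v_3,v_2,v_1,v,w_1,w_2,w_3$ increase in this order, with gaps larger than $2\Lambda$. Let $s=\max(t(v_1),t(v_3))$. By symmetry, assume $s\le\max(t(w_1),t(w_3))$. Then $t(v)<s<\min(t(v_2),t(w_2))$. We exhibit five sites at time $s$.

Two have height in $(\rho(v_3)-\Lambda,\rho(v_1)+\Lambda)$. If $s=t(v_3)$, take $v_3$ and the site on the path from $v_1$ to $v_2$, which is higher. If $s=t(v_1)$, take $v_1$ and the site on the path from $v_3$ to $v_2$, which is lower.

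The paths from $v$ to $w_1$ and from $w_1$ to $w_2$ supply a third site, with height in $(\rho(v)-\Lambda,\rho(w_2)+\Lambda)$.

For the fourth, start at a site of $V$ in the lowest band. Follow a falling path forward, or a rising path backward, to time $s$. The site reached has height below $\rho(v_3)-\Lambda$. In the same way, the highest band supplies a site with height above $\rho(w_2)+\Lambda$.

The five heights are distinct, which contradicts $q\le4$. ■

*Proof:* (**Theorem 1**) By Lemma 2, $J$ is at most a sum of $\binom q2$ terms $J_{ab}$. By Lemmas 3–5, each is at most $Cg_q(L)$. ■

## 4 The Penalty of Tree Models

Let $T$ be a tree on $d$ attributes with at most $q$ values each. Prescribe jointly realizable rational marginals on its edges and on at most $m$ further pairs. In this setting $\mathcal F$ is the set of distributions with all these marginals, and $Q$ is the tree distribution determined by the marginals on $T$. Directing $T$ away from a root shows that (1) still holds.

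**Theorem 2.** *Fix $q\ge2$. For $1\le m\le d$, the typical penalty is at most $C\,m\,g_q(d/m)$. For $1\le m\le d/16$, there are a tree and marginals such that every $P\in\mathcal F$ has $D(P\|Q)=\Omega(m\,g_q(d/m))$.*

We need one lemma for each bound. Both are stated so that they also apply in Section 5.

**Lemma 6.** *Consider a directed acyclic graph on $d$ nodes, and let $X\sim P$ be such that every $X_u$ and every $X_{pa(u)}$ takes at most $q$ values. Let $W$ be a set of $s$ nodes containing all v-nodes and their parents. Then some $P'$ has the same marginals as $P$ on $W$ and on every family, and*

$$H(P')\ge\sum_uH(X_u\mid X_{pa(u)})-C\,s\,g_q(d/s).$$

*The last term is absent when $s=0$.*

*Proof:* Fix a topological order. If $u$ has parents and is not a v-node, link it to its last parent $w$. Then $pa(u)\subseteq fa(w)$, and the links form a forest $F$.

Put $Y_u=X_{fa(u)}$. For the link $e$ from $u$ to $w$, put $S_e=X_{pa(u)}$. This variable is a function of $Y_u$ and also of $Y_w$. Moreover,

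$$\sum_uH(Y_u)-\sum_eH(S_e)\ge\sum_uH(X_u\mid X_{pa(u)}).\tag{6}$$

Let $F'$ consist of $W$ and all paths of $F$ between its members. Let $W'$ consist of $W$ and the nodes of degree at least three in $F'$. Then $|W'|\le2s$, and $F'$ splits at $W'$ into at most $2s$ paths. We generate a vector $Y'$ in three stages.

First, draw $(Y'_u)_{u\in W'}$ with the joint distribution of $(Y_u)_{u\in W'}$.

Second, treat the paths independently given this draw. Consider a path with $L\ge1$ interior nodes $u_1,\dots,u_L$ and link variables $S_0,\dots,S_L$. The pair $(S'_0,S'_L)$ is already determined and has the correct distribution. Complete it to $(S'_0,\dots,S'_L)$ using the distribution from Theorem 1. Then draw each $Y'_{u_t}$ from the conditional distribution of $Y_{u_t}$ given $(S_{t-1},S_t)$. The entropy added is

$$H(S'_0,\dots,S'_L)-H(S_0,S_L)+\sum_{t=1}^L\big[H(Y_{u_t})-H(S_{t-1},S_t)\big],$$

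which is at least

$$\sum_{t=1}^LH(Y_{u_t})-\sum_{t=0}^LH(S_t)-Cg_q(L).$$

This lower bound also holds when $L=0$ and nothing is drawn.

Third, proceed outward in $F$, drawing each remaining $Y'_u$ conditionally on the variable of the link $e$ by which it is reached. This adds $H(Y_u)-H(S_e)$. In a component that misses $W$, begin by drawing any one $Y'_u$ independently.

The paths have at most $d$ interior nodes in total. By concavity, their values $g_q(L)$ sum to at most $2s\,g_q(d/s)$. Also $\sum_{u\in W'}H(Y_u)\le4s\log q$. Together with (6), this gives the required bound on $H(Y')$.

Each $Y'_u$ has the distribution of $Y_u$. Let $X'_u$ be its coordinate $u$. By induction along the order, $Y'_u=X'_{fa(u)}$. For a node linked to its last parent, this follows from agreement on the link variable. For a v-node, it follows from the first stage. The distribution of $X'$ is the required $P'$. ■

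For the lower bound, we force two populations to pass through each other in small portions. A Markov chain forgets which population it is following each time they meet.

**Definition 2.** Take integers $R,N\ge1$ and positive rationals $\mu,\epsilon$ with $R\mu+N\epsilon=1$. There are five states: *wait*, *done*, *cell*, $\mathit{pool}_0$ and $\mathit{pool}_1$. Initially *wait* has mass $R\mu$ and $\mathit{pool}_0$ has mass $N\epsilon$. With pool indices read modulo two, round $i=1,\dots,R$ consists of the following moves.

1. Move mass $\mu$ from *wait* to *cell*.
2. Repeat $N$ times: move $\epsilon$ from $\mathit{pool}_{i-1}$ to *cell*, and then move $\epsilon$ from *cell* to $\mathit{pool}_i$.
3. Move $\mu$ from *cell* to *done*.

Each move is one time step, during which all other mass stays in place. The moves thus prescribe the distribution of each consecutive pair in a sequence $X_0,\dots,X_L$, where $L=R(2N+2)$. Let $Q_c$ be the Markov chain with these marginals.

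A move from *cell* to a pool is a *crossing*. There are $M=RN$ crossings. Put

$$p=\frac{\epsilon}{\mu+\epsilon},\qquad\Delta=M(\mu+\epsilon)H_b(p).$$

A path is *blue* if it starts in *wait*, and *red* otherwise. It is *loyal* if it is blue and ends in *done*, or is red and ends in a pool. Under any distribution with the prescribed marginals, the disloyal paths of the two colors have equal probability. We denote this common value by $\eta$.

**Lemma 7.** *Some distribution $P^\circ$ with these marginals has $\eta=0$ and $D(P^\circ\|Q_c)=\Delta$. Every $P$ with these marginals satisfies, for all $\lambda\ge0$,*

$$D(P\|Q_c)\ge\Delta-M\big(2\lambda\eta+(\mu+\epsilon)e^{-\lambda}\big).\tag{7}$$

*At each crossing, the probability that the path is red and stays in the cell is at most $\eta$.*

*Proof:* By the chain rule,

$$D(P\|Q_c)\ge\sum_tI(X_0;X_{t+1}\mid X_t),\tag{8}$$

with equality if $P$ is Markov given $X_0$.

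Let $P^\circ$ move like $Q_c$, except that at crossings red paths leave the cell and blue paths stay. By induction, before each crossing the cell holds blue mass $\mu$ and red mass $\epsilon$. So the marginals are correct, every path is loyal, and both sides of (8) equal $\Delta$.

Now consider any $P$. No move enters *wait* or leaves *done*. A loyal red path must therefore go from one pool to the other in each round, and so must leave the cell at one of that round's crossings. These paths have mass $N\epsilon-\eta$, while the crossings of a round move total mass $N\epsilon$. Hence at most $\eta$ blue mass leaves at the crossings of a round.

After each crossing, the cell thus holds at least $\mu-\eta$ blue mass out of a total of $\mu$. This proves the last assertion.

Given that the path is in the cell just before a crossing, the rule "red leaves, blue stays" therefore fails with probability $z\le2\eta/(\mu+\epsilon)$. By Fano's inequality, the crossing contributes at least $(\mu+\epsilon)(H_b(p)-H_b(z))$ to (8). Finally,

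$$H_b(z)\le\lambda z+\log(1+e^{-\lambda})\le\lambda z+e^{-\lambda}.\qquad■$$

*Example 1.* Take $R=N$ and $\mu=\epsilon=1/(2N)$. Then $L=2N^2+2N$, $p=1/2$ and $\Delta=N\log2$.

*Example 2.* Take $R=1$, $\mu=1/2$ and $\epsilon=1/(2N)$. Then $p=1/(N+1)$ and $\Delta\ge\frac12\log(N+1)$. The first and last moves only rename a state. Omitting them leaves a sequence on three states.

*Proof:* (**Theorem 2**) Apply Lemma 6 to $P^*$, with $W$ the set of endpoints of the further pairs. Then $P'\in\mathcal F$, so $H(P^*)\ge H(P')$. The upper bound follows from (1), since $s\le2m$ and $s\,g_q(d/s)$ is nondecreasing in $s$.

For the lower bound, let $N=\lfloor\sqrt{d/(16m)}\rfloor$. Take $m$ disjoint copies of Example 1 if $q\ge5$, and of Example 2 if $q=3,4$. Make the remaining attributes constant, and complete the paths to a tree using edges with product marginals. Give the two ends of each path their joint distribution under $P^\circ$.

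This forces $\eta=0$ in each copy. Letting $\lambda\to\infty$ in (7) shows that each copy has distance at least $\Delta$. Since $Q$ is a product over the copies, $D(P\|Q)\ge m\Delta$, which has the required order.

For $q=2$, use instead $m$ paths of three fair bits, with adjacent bits independent and the two ends equal. Each costs $\log2$. ■

For $q\ge125$, the lower bound on the typical penalty holds even if the learner chooses the best tree. In each copy of Example 1, replace $X_t$ by $(X_t,\xi_t,\xi_{t+1})$, where the $\xi_t$ are independent and uniform on five values. By subadditivity of entropy, under $P^*$ the copies are independent, and the $\xi_t$ are independent of each other and of the paths. Within a copy, neighbors have mutual information at least $\log5$, and other pairs have at most $\log5$. Thus $T$ is a maximum weight spanning tree, and $Q$ is a closest tree distribution to $P^*$ by the theorem of Chow and Liu [3].

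## 5 The Penalty of Bayesian Networks

We return to Definition 1. The only condition on a data set is now that it yields the learned tables.

**Theorem 3.** *Fix $k\ge2$. Consider networks on $d$ binary attributes with in-degree at most $k$ and at most $m$ v-nodes. If $m=0$, the typical penalty is zero. If $1\le m\le d$, it is at most*

$$C\,m\log(1+d/m)\quad\text{for }k=2,\qquad C\sqrt{md}\quad\text{for }k\ge3.$$

*For $1\le m\le d/16$, both bounds are attained up to constant factors.*

The tables cannot directly force the paths of Definition 2 to be loyal. Instead, we arrange that loyal paths have many more completions to an example. This uses the effect observed by Pearl and Hunter [13, 8]: under maximum entropy, the table of a child can make its parents dependent.

**Lemma 8.** *Let $\lambda\ge0$, and let $\kappa$ be an integer with $\kappa\log2\ge M(\lambda+1)$. The paths of Definition 2 can be encoded in a binary network with in-degree three, one v-node and $R(2N+4)+4+\kappa$ attributes, so that under $P^*$*

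$$2\eta\le(\mu+\epsilon)e^{-\lambda},\qquad D(P^*\|Q)\ge\Delta-M(\mu+\epsilon)(\lambda+1)e^{-\lambda}.$$

*If $R=1$, in-degree two suffices, with no more attributes.*

*Proof:* Encode the states as

$$\mathit{cell}=000,\quad\mathit{pool}_0=100,\quad\mathit{pool}_1=010,\quad\mathit{wait}=101,\quad\mathit{done}=011.$$

Split the first and last moves of each round into two moves through the otherwise empty state $001$. Every move now changes a single coordinate.

Begin the network with three pairwise adjacent attributes encoding $X_0$. For each move, add an attribute holding the new value of the coordinate that may change. Its parents are the attributes holding the three current coordinates. If they encode the source of the move, the table flips the coordinate with probability equal to the fraction of the source's mass that moves. Otherwise it copies the coordinate.

By induction, the three current attributes are pairwise adjacent, so there are no v-nodes yet. Also by induction, the tables determine the distribution of each family. Distributions with these tables therefore correspond, by a relabeling of outcomes, to path distributions with the marginals of Definition 2. The network itself corresponds to $Q_c$.

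A path is loyal exactly when its initial and final third coordinates agree. Add a v-node that has these two attributes as parents and indicates their agreement. Give it $\kappa$ children, each a fair bit if the path is loyal and zero otherwise.

If $P\in\mathcal F$ has path distribution $P_c$, then

$$H(P)\le H(Q_c)-D(P_c\|Q_c)+(1-2\eta)\kappa\log2,$$

with equality when the children are independent given the path. Comparing $P^*$ with this extension of $P^\circ$ gives

$$D(P^*_c\|Q_c)+2\eta M(\lambda+1)\le\Delta.$$

Together with (7), this proves the bound on $\eta$. Substituting that bound into (7), and using $D(P^*\|Q)\ge D(P^*_c\|Q_c)$, proves the other inequality.

If $R=1$, omit the first and last moves and the third coordinate. A path is then loyal exactly when its initial first coordinate equals its final second coordinate. The same argument applies with two current attributes. ■

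*Proof:* (**Theorem 3**) Apply Lemma 6 to $P^*$, with $q=2^k$ and $W$ the set of v-nodes and their parents. Here $s\le(k+1)m$. The distribution $P'$ has the same family marginals as $P^*$, so it belongs to $\mathcal F$. Equation (1) and $H(P^*)\ge H(P')$ give the upper bounds, including the case $m=0$.

For the lower bounds, let $N=\lfloor\sqrt{d/(16m)}\rfloor$ and $\kappa=6N^2$. For $k\ge3$, use Example 1 with $\lambda=3$. For $k=2$, use Example 2 with $\lambda=3N$. In both cases

$$M(\lambda+1)\le4N^2\le\kappa\log2,\qquad(\lambda+1)e^{-\lambda}\le p/2\le H_b(p)/2.$$

Lemma 8 gives a network with at most $16N^2$ attributes and typical penalty at least $\Delta/2$.

Take $m$ disjoint copies and make the remaining attributes constant. The constraints concern each copy separately, so $P^*$ is a product and the penalties add. Their sum is $\Omega(mN)=\Omega(\sqrt{md})$ in the first case, and $\Omega(m\log(N+1))=\Omega(m\log(1+d/m))$ in the second. ■

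## 6 Classification Error

A large penalty need not cause classification errors. We now show that in this setting it can.

A *network classifier* consists of two networks $Q_0,Q_1$ on the same graph. The classes are equally likely, and the classifier predicts the $y$ with the larger $Q_y(x)$, breaking ties by a fixed rule. A labeled data set yields the classifier if it has $n$ examples of each class and those of class $y$ yield $Q_y$.

The *nominal error* $e_Q$ is the error when class $y$ has distribution $Q_y$. The *typical error* $e^*$ is the error when it has distribution $P^*_y$. By Lemma 1, $e^*$ is the limiting training error on almost all data sets that yield the classifier.

**Theorem 4.** *(a) For $d$ binary attributes, fixed in-degree and at most $m$ v-nodes, where $1\le m\le d$,*

$$e^*\log(1/e_Q)\le C\sqrt{md}.$$

*If $e_Q=0$, then $e^*=0$.*

*(b) For every $\delta\in(0,1)$ there is $c>0$ such that, whenever $d\ge2$ and $2\le m\le cd/\log d$, some classifier with $d$ binary attributes, in-degree three and $m$ v-nodes has*

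$$e_Q\le\exp\big(-c\sqrt{md/\log d}\big)\qquad\text{and}\qquad e^*\ge1-\delta.$$

*Under the same distributions $P^*_0,P^*_1$, the parity of two attributes predicts the label with error at most $\delta$.*

*Proof:* For (a), apply the data processing inequality to the event of an error:

$$e^*\log(1/e_Q)-\log2\le\tfrac12D(P^*_0\|Q_0)+\tfrac12D(P^*_1\|Q_1).$$

Theorem 3 bounds the right side. Its finiteness also gives the case $e_Q=0$.

For (b), let $\ell=\lceil4/\delta\rceil$ and $\gamma=1/\ell$. The network has two components. The first reveals the label under the model, but rarely does so in typical data. The second gives weak evidence for the wrong label in typical data.

*The first component.* In Definition 2, take $N=(\ell-1)R$ and $\mu=\epsilon=\gamma/R$, so that blue paths have mass $\gamma$. Use Lemma 8 with $\lambda=\log(\ell d)$ and the smallest permitted $\kappa$. Take $m-1$ copies of that network sharing their three initial attributes, with the same tables in both classes.

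The distribution of the shared attributes is fixed. Entropy is therefore maximized by making the copies independent given these attributes, each with its own maximum entropy distribution. In particular, $\eta\le\gamma/d$ in every copy.

Add deterministic flags as follows. One flag is a child of the initial attributes. In class $y$, it equals $y$ if the start is blue and zero otherwise. After every crossing in every copy, another flag is a child of the three current attributes. It equals $y$ if the state is *cell* and zero otherwise. The flags add no entropy and no v-nodes.

Call an example *exposed* if its start is blue or some copy stays in the cell at a crossing. An exposed example of class $y$ has probability zero under $Q_{1-y}$, and is classified correctly. For an unexposed example, this component has the same likelihood in both classes.

Under $Q_y$, a path in the cell leaves at a crossing with probability $1/2$. An unexposed example must leave at the first opportunity in every round of every copy. Hence

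$$e_Q\le2^{-(m-1)R}.\tag{9}$$

The network will have $d$ attributes, and so at most $d$ crossings. By the last assertion of Lemma 7, an example is exposed under $P^*_y$ with probability at most $\gamma+d\cdot\gamma/d=2\gamma$.

*The second component.* Take two fair root bits $A,B$ with a common child $G$. In class $y$, let $G=1$ with probability $\gamma$ if $A\oplus B=y$, and let $G=0$ if $A\oplus B\ne y$. Give $G$ exactly $\ell^2$ children, which are fair bits if $G=1$ and zero otherwise.

If the event $A\oplus B=y$ has probability $\pi$, the largest possible entropy of this component is

$$\log2+H_b(\pi)+\pi\big(H_b(\gamma)+\ell\log2\big).$$

At the maximum, $(1-\pi)/\pi\le2^{-\ell}\le\gamma$. Thus $A\oplus B$ predicts the label with error at most $\gamma$.

Under $P^*_y$, we have $A\oplus B=y$ and $G=0$ with probability at least $1-2\gamma$. On this event the component has likelihood $(1-\gamma)/4$ in the true class and $1/4$ in the other. If the example is also unexposed, it is misclassified. Hence $e^*\ge1-4\gamma\ge1-\delta$.

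The two components use at most $C_\delta mR^2\log d$ attributes, for a constant $C_\delta$ depending only on $\delta$. Choose $R=\lfloor\sqrt{d/(C_\delta m\log d)}\rfloor$, which is positive when $c\le1/C_\delta$, and make the remaining attributes constant. For sufficiently small $c$, (9) gives the stated nominal error. ■

## 7 Conclusions

Without v-structures, almost all large data sets that yield a network resemble it, as Garg and Roth showed for naive Bayes. With v-structures, the penalty can grow with the size of the entire network, and we have determined its worst-case order for binary attributes and every fixed in-degree. For in-degree at least three, a nominal error of $e^{-\omega(\sqrt{md})}$ guarantees a vanishing typical error, and this exponent cannot be reduced by more than a factor of order $\sqrt{\log d}$. We have not settled whether that factor is needed, how the optimal constants depend on the in-degree, or what happens at small sample sizes.
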